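\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\Q}{\mathcal{Q}}

\title{A short proof for binary isotonic regression:\\ degrees of freedom via a Lagrange multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isotonic regression on $n$ binary observations can produce only a sublinear number of distinct fitted values. Rossellini, Barber, Ren and Soloff found the exact maximum and showed that it equals $\frac{3}{(4\pi^2)^{1/3}}n^{2/3}+O(n^{1/3}\log n)$. We give a short, self-contained proof of their theorem. A Lagrange multiplier turns the problem into minimizing $n/t+t^2/\pi^2+O(t)$ over a real variable $t$, so that no estimate for partial sums of the totient function, no partial summation and no asymptotic inversion is needed.

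The shorter argument also gives a smaller error term, at most $0.57n^{1/3}+1.3$ for every $n$. Under the Riemann hypothesis, the same formula reduces the error to $O(n^{1/6+\varepsilon})$.
\end{abstract}

\section{Introduction}

Isotonic regression replaces a sequence of observations by the closest non-decreasing sequence. The number of distinct values in the fit, known as its \emph{degrees of freedom}, measures the complexity of the estimator. For real-valued data this number can be as large as the sample size $n$.

Binary data are much more restrictive. \citet{dimitriadis} showed that they never give more than $3n^{2/3}$ distinct values. \citet[Theorem 1]{rbrs} then determined the worst case exactly, proved that it is $\frac{3}{(4\pi^2)^{1/3}}n^{2/3}+O(n^{1/3}\log n)$, and deduced a distribution-free calibration guarantee. Their proof follows a pattern familiar from convex lattice polygons \citep{jarnik,acketa}. One estimates the number of reduced fractions with denominator at most $K$, estimates the sum of their denominators, solves the second relation for $K$ in terms of $n$, and substitutes into the first.

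Our main contribution is a proof that replaces these four steps by a single estimate. We charge each fitted value a price of $1/t$ for every observation that it uses. This bounds the degrees of freedom by a weighted count of fractions, for all $t>0$ at once, and for one $t$ the bound is exact up to rounding. The weights decrease continuously to zero, which makes the weighted count easy to evaluate with error $O(t)$. The leading term then appears as the minimum of $n/t+t^2/\pi^2$.

As a by-product, the logarithm disappears from the error term and the constants become explicit. The whole proof is contained in Section~\ref{sec:proof} and Appendix~\ref{app:count}. Section~\ref{sec:error}, which the proof does not use, applies the same formula to a conjecture of \citet{rbrs} on the true size of the error.

\section{Degrees of freedom result}

For $y\in\mathbb{R}^n$, let $\iso(y)$ be the minimizer of $\|y-\theta\|_2^2$ subject to $\theta_1\le\dots\le\theta_n$, and let $\hat k(y)$ count its distinct entries. Write $\Q=\mathbb{Q}\cap[0,1]$, and let $q(r)$ be the denominator of $r\in\Q$ in lowest terms, so that $q(0)=q(1)=1$. Euler's totient $\varphi(j)$ is the number of nonzero $r\in\Q$ with $q(r)=j$. With $x_+=\max(x,0)$, define the weighted count
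\[
G(t):=\sum_{r\in\Q}\Bigl(1-\frac{q(r)}{t}\Bigr)_+,\qquad t>0.
\]
Only finitely many terms of this sum are nonzero.

The following theorem contains Theorem 1 of \citet{rbrs}, including their exact formula \eqref{eq:exact}.

\begin{theorem}\label{thm:main}
For every $n\ge1$,
\begin{equation}\label{eq:main}
\max_{y\in\{0,1\}^n}\hat k(y)
=\Bigl\lfloor\,\inf_{t>0}\Bigl\{\frac nt+G(t)\Bigr\}\Bigr\rfloor
=\frac{3}{(4\pi^2)^{1/3}}\,n^{2/3}+\delta_n,
\end{equation}
where $|\delta_n|\le0.57n^{1/3}+1.3$. With $K$ and $\ell$ ranging over integers, this maximum also equals
\begin{equation}\label{eq:exact}
\max\Bigl\{1+\sum_{j=1}^{K-1}\varphi(j)+\ell\;:\;K\ge1,\ \ 0\le\ell\le\varphi(K),\ \ 1+\sum_{j=1}^{K-1}j\varphi(j)+\ell K\le n\Bigr\}.
\end{equation}
\end{theorem}

\begin{remark}\label{rmk:general}
As in \citet[Remarks 1 and 2]{rbrs}, the upper bound holds for every procedure in which each fitted value is the mean of the observations that receive it. This includes isotonic regression with respect to any preordering.
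\end{remark}

\subsection{Proof of Theorem~\ref{thm:main} (and Remark~\ref{rmk:general})}\label{sec:proof}

Put $L(t):=n/t+G(t)$. We show that every value of $L$ is an upper bound, that one of these bounds is attained after rounding down, and finally that $L(t)$ is close to $n/t+t^2/\pi^2$.

\begin{proof}
\textbf{Upper bound.}
Fix $y\in\{0,1\}^n$. Let $S$ be the set of fitted values, and for $r\in S$ let $B_r=\{i:\iso(y)_i=r\}$. Shifting all fitted values on $B_r$ by the same small amount, of either sign, preserves the order constraints (for any preordering). Optimality therefore forces $\sum_{i\in B_r}(y_i-r)=0$. So $r$ is a mean of $|B_r|$ zeros and ones, which gives $r\in\Q$ and $q(r)\le|B_r|$. Since the sizes $|B_r|$ add up to $n$,
\begin{equation}\label{eq:upper}
\hat k(y)=\frac nt+\sum_{r\in S}\Bigl(1-\frac{|B_r|}{t}\Bigr)\le L(t)\qquad\text{for all }t>0.
\end{equation}
This inequality uses only the averaging property, so it also covers Remark~\ref{rmk:general}.

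\medskip\noindent\textbf{Lower bound.}
List $\Q$ as $r_1=0,r_2,r_3,\dots$ so that the denominators $q_i=q(r_i)$ are non-decreasing. Let $k$ be the largest index with $q_1+\dots+q_k\le n$, and set $\kappa=q_{k+1}$. The remainder $h=n-(q_1+\dots+q_k)$ satisfies $0\le h<\kappa$, so
\begin{equation}\label{eq:tight}
L(\kappa)=\frac n\kappa+\sum_{i=1}^k\Bigl(1-\frac{q_i}{\kappa}\Bigr)=k+\frac h\kappa<k+1.
\end{equation}

To obtain $k$ fitted values we use the sequence $y^\star$ of \citet{rbrs}. Go through $r_1,\dots,r_k$ in increasing order of value, writing a block of $a$ ones followed by $b-a$ zeros for the reduced fraction $a/b$. If $h>0$, finish with a block of $h$ ones. Replacing each entry by the mean of its block gives a non-decreasing vector $\theta^\star$ with at least $k$ distinct entries. Now let $\theta$ be any non-decreasing vector. Since $y^\star$ is non-increasing on each block $B$,
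\[
\sum_{i\in B}(y^\star_i-\theta^\star_i)(\theta_i-\theta^\star_i)
=\frac1{2|B|}\sum_{i,j\in B}(y^\star_i-y^\star_j)(\theta_i-\theta_j)\le0.
\]
Summing over blocks gives $\|y^\star-\theta\|_2^2\ge\|y^\star-\theta^\star\|_2^2+\|\theta-\theta^\star\|_2^2$, so $\iso(y^\star)=\theta^\star$. Together with \eqref{eq:upper} and \eqref{eq:tight}, this yields
\begin{equation}\label{eq:chain}
k\le\max_{y\in\{0,1\}^n}\hat k(y)\le\inf_{t>0}L(t)\le L(\kappa)<k+1.
\end{equation}
Hence the maximum is $k$, and the first equality in \eqref{eq:main} holds. Formula \eqref{eq:exact} restates the definition of $k$: its two expressions are the length and the denominator sum of a general nonempty initial segment of $r_1,r_2,\dots$.

\medskip\noindent\textbf{Size of the maximum.}
We need one estimate, proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
For all $t>0$, the difference $E(t):=G(t)-t^2/\pi^2$ satisfies $-t/3\le E(t)\le t/3+1$.
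\end{lemma}

Let $\tau=(\pi^2n/2)^{1/3}$. Then $n=2\tau^3/\pi^2$, the leading term in \eqref{eq:main} is $3\tau^2/\pi^2$, and
\begin{equation}\label{eq:square}
L(t)-\frac{3\tau^2}{\pi^2}=\frac{(t-\tau)^2}{\pi^2}\Bigl(1+\frac{2\tau}{t}\Bigr)+E(t).
\end{equation}
From $k\le L(\tau)$ we get $\delta_n\le E(\tau)\le\tau/3+1$. From $k+1>L(\kappa)$ we get
\[
\delta_n+1>\frac{(\kappa-\tau)^2}{\pi^2}-\frac\kappa3
=\Bigl(\frac{\kappa-\tau}{\pi}-\frac\pi6\Bigr)^2-\frac\tau3-\frac{\pi^2}{36}
\ge-\frac\tau3-\frac{\pi^2}{36}.
\]
The stated bound follows because $\tau/3<0.57n^{1/3}$ and $\pi^2/36<0.3$.
\end{proof}

For example, $n=12$ gives $k=5$, $\kappa=4$ and $h=2$. The sequence
\[
y^\star=[\,0\mid1,0,0\mid1,0\mid1,1,0\mid1\mid1,1\,]
\]
has fitted values $0,\frac13,\frac12,\frac23,1$, and $L(4)=5.5$ certifies that no binary sequence of this length has six.

\subsection{Comparison with previous proofs}

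First, the reduction to fractions, the sequence $y^\star$ and formula \eqref{eq:exact} are taken from \citet{rbrs}. The underlying idea of choosing the shortest primitive lattice vectors and sorting them by slope goes back to \citet{jarnik}. We have checked the two facts about isotonic regression directly, by a first-order condition and Chebyshev's sum inequality, where \citet{rbrs} quote the averaging property and the min--max formula.

Second, the main saving is in the asymptotics. \citet{rbrs} start from Mertens' estimate $\sum_{j\le K}\varphi(j)=3K^2/\pi^2+O(K\log K)$ and derive an estimate for $\sum_{j\le K}j\varphi(j)$ by Abel summation. They then locate the cutoff $K$ with an inversion lemma, which rests on two further lemmas about cubic inequalities. Arguments for lattice polygons likewise estimate two sums and eliminate the cutoff; see, for example, \citet[Section 4]{barany}. Here Lemma~\ref{lem:count} and identity \eqref{eq:square} do all of this work. The lemma is proved from scratch by the M\"obius inversion that Mertens' estimate alone would require. The cutoff $\kappa$ never has to be located, because the lower bound drawn from \eqref{eq:square} holds for every $t$.

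Finally, the tools are classical. Inequality \eqref{eq:upper} is the Lagrangian relaxation of a knapsack problem \citep{dantzig,fisher}. The corresponding primal relaxation, a linear interpolation between consecutive cutoffs, appears in \citet{deza} and in \citet[Appendix D]{rbrs}. It has also been known since \citet{pillai} that the error in Mertens' estimate is not $O(K)$ but becomes smaller on averaging, and Lemma~\ref{lem:count} is an elementary instance of this. What we add is the observation that the dual problem involves only the averaged sum.

\section{Consequences for the error term}\label{sec:error}

Any improvement of Lemma~\ref{lem:count} now passes directly to $\delta_n$. \citet[Remark 3]{rbrs} conjecture that $|\delta_n|=\widetilde O(n^{1/6})$ and suggest a connection with the Riemann hypothesis. A standard contour shift shows that this hypothesis gives their exponent.\footnote{A proof of the Riemann hypothesis was recently announced; see the account in arXiv:2612.09198. We have not checked it, and we keep the hypothesis as an assumption.}

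\begin{proposition}\label{prop:rh}
If the Riemann hypothesis holds, then $|\delta_n|=O(n^{1/6+\varepsilon})$ for every $\varepsilon>0$.
\end{proposition}

\begin{proof}
Fix $\sigma\in(\frac12,1)$ and $0<\eta<\sigma-\frac12$. Since $\sum_j\varphi(j)j^{-s}=\zeta(s-1)/\zeta(s)$ for $\operatorname{Re}s>2$, Mellin inversion gives, for $t\ge1$,
\[
G(t)=1-\frac1t+\frac1{2\pi i}\int_{3-i\infty}^{3+i\infty}\frac{\zeta(s-1)}{\zeta(s)}\,\frac{t^s}{s(s+1)}\,ds.
\]
For $\sigma\le\operatorname{Re}s\le3$ and $|\operatorname{Im}s|\ge1$, we have $\zeta(s-1)=O(|s|^{3/2-\sigma})$ and, under the Riemann hypothesis, $1/\zeta(s)=O(|s|^\eta)$ \citep[Sections 5.1 and 14.2]{titchmarsh}. The integrand is thus $O(t^{\operatorname{Re}s}|s|^{\eta-\sigma-1/2})$, where the exponent of $|s|$ is less than $-1$. Moving the line to $\operatorname{Re}s=\sigma$ crosses only the pole at $s=2$, whose residue is $t^2/\pi^2$. Hence $E(t)=O(t^\sigma)$ for $t\ge1$.

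By \eqref{eq:chain} and \eqref{eq:square}, $E(\kappa)-1<\delta_n\le E(\tau)$. Moreover $\kappa=O(n^{1/3})$, since $\kappa^2/\pi^2-\kappa/3\le G(\kappa)<k+1=O(n^{2/3})$. Therefore $|\delta_n|=O(n^{\sigma/3})$, and $\sigma$ may be taken arbitrarily close to $\frac12$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} is explicit for every $n$, so it can be inserted as it stands into the finite-sample calibration inequality of \citet[Section 3]{rbrs}. This does not change their rate. It does replace the second-order term in their explicit bound on $\hat k$, about $18.7n^{1/3}\log n$, by $0.57n^{1/3}$.

Proposition~\ref{prop:rh} loses a factor $n^\varepsilon$. We have not shown that this factor can be replaced by a power of $\log n$, as the conjectured bound $\widetilde O(n^{1/6})$ would require.

\appendix

\section{Proof of the counting lemma}\label{app:count}

We use two textbook identities for the M\"obius function $\mu$, which takes values in $\{-1,0,1\}$: namely $\varphi(j)=\sum_{db=j}\mu(d)\,b$ and $\sum_{d\ge1}\mu(d)/d^2=6/\pi^2$ \citep[Section 16.3 and Theorem 287]{hardy}.

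\begin{proof}[Proof of Lemma~\ref{lem:count}]
For $x>0$, let $H(x)=\sum_{b\ge1}b\,(1-b/x)_+$ and $e(x)=x^2-6H(x)$. Writing $m=\lfloor x\rfloor$ and $u=x-m$, the formulas for $\sum_{b\le m}b$ and $\sum_{b\le m}b^2$ give
\[
x\,e(x)=x^3-m(m+1)(3x-2m-1)=m(1-u)^3+(m+1)u^3.
\]
The right side lies between $0$ and $m(1-u)+(m+1)u=x$. Since also $H\ge0$, we have $0\le e(x)\le\min(1,x^2)$. By the two identities,
\[
\sum_{j\ge1}\varphi(j)\Bigl(1-\frac jt\Bigr)_+
=\sum_{d\ge1}\mu(d)H(t/d)
=\frac{t^2}{\pi^2}-\frac16\sum_{d\ge1}\mu(d)\,e(t/d),
\]
and the last sum is at most $\sum_{d\ge1}\min(1,t^2/d^2)\le\int_0^\infty\min(1,t^2/v^2)\,dv=2t$ in absolute value. The left side is $G(t)$ without the term $r=0$, and that term lies in $[0,1]$.
\end{proof}

\end{document}
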